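# Identifiable Generative Models from One Entry per Record: MNAR Data with a Rich Auxiliary Variable and Peaked or ReLU Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability guarantees for deep generative models under missing not at random (MNAR) data usually need records that show many features at once. We prove that one observed entry per record can determine the joint law of all features. We assume that an auxiliary variable, which does not enter the missingness mechanism, moves the unknown natural parameter of an $H$-dimensional exponential-family prior over an open set. Our first theorem treats Gaussian decoder noise and unknown priors with connected support that are bounded or have Gaussian-type tails. If $H+1$ features attain unique maxima at affinely independent points, and the mechanism satisfies a tail condition, then for a known noise level the joint law is identified within this class up to one intercept per feature. Tail overlap removes the intercepts. Examples show that $H$ maxima do not suffice and that the intercept ambiguity is real. Our second theorem treats Gaussian location priors, known noise, and smooth positive mechanisms driven by the latent variable. For almost every one-hidden-layer ReLU decoder of width at least $H+3$, one scalar feature identifies the latent space up to a rigid motion among piecewise affine models, and single entries identify the joint law.

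## 1 Introduction

Imputation rests on the dependence between features, and that dependence has to be learned from incomplete records. The task is easiest when entries are missing completely at random, or at random given the observed values [1]. In ratings, surveys and medical records, an entry is often recorded because of its own value or because of an unobserved state. Such data are MNAR. Two models can then fit the observations equally well and disagree about what is missing.

Ma and Zhang [2] approached this problem with the identifiable variational autoencoder (iVAE) [3], whose latent prior depends on a fully observed auxiliary variable. One aim of their model, GINA, was to do without complete cases. They ask instead for a cover of the features by observable blocks, with a decoder that is injective on every block. A continuous decoder can meet this requirement only if each block has at least as many entries as the latent space has dimensions. Sparse data often fall short of that. In the extreme case each record shows one feature, as when a worker reveals only the wage in the occupation that was chosen.

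We show that injective blocks are unnecessary when the auxiliary variable moves the natural parameter of the prior over an open set. The map from the auxiliary variable to this parameter remains unknown. There are three contributions.

- **Identification from single entries (Theorem 1).** Suppose that the $H$-dimensional prior is bounded or of Gaussian type, and that $H+1$ features have affinely independent peaks. The mechanism may depend on all features and on the latent variable, subject to a tail condition. For known Gaussian noise, the univariate observed laws then determine the joint law up to a translation. They determine it exactly under tail overlap.
- **ReLU decoders (Theorem 2).** For Gaussian location priors, known noise and smooth positive latent-dependent mechanisms, the corners of one piecewise affine feature can replace the peaks. A scalar observation then identifies a latent space of any dimension.
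- **Limits (Proposition 1).** In Theorem 1, the number $H+1$ cannot be lowered, the translation cannot be removed, and the usual finite variability condition of the iVAE cannot replace the open set. The translation example also shows that Proposition 1 of [2] does not hold as stated.

## 2 Background

**Basic notation.** Let $X=(X_1,\dots,X_D)$ be the features and $R\in\{0,1\}^D$ the mask, with $R_d=1$ when $X_d$ is observed. The auxiliary variable $U$ takes values in a set $\mathcal U$ and is always observed. We write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density and $\varphi$ for a standard normal density in any dimension.

**Data setting D1.** Given $U=u$, the latent variable $Z\in\mathbb R^H$ has law
$$P(dz\mid u)=e^{\lambda(u)\cdot z-A(\lambda(u))}\,Q(dz),\qquad M(\lambda)=e^{A(\lambda)}=\int e^{\lambda\cdot z}\,Q(dz),$$
where $Q$ is a probability measure with support $\mathcal Z$. The features are
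$$X_d=f_d(Z)+\sigma_d\varepsilon_d .$$
Here $f_d:\mathcal Z\to\mathbb R$ is measurable, $\sigma_d>0$, and $\varepsilon$ is a standard normal vector independent of $(Z,U)$. The law of $R$ given $(X,Z,U)$ depends only on $(X,Z)$.

A prior with an injective sufficient statistic $T$ takes this form after renaming $T(Z)$ as $Z$. The indicators $R_d$ may depend on one another, so D1 allows mechanisms that never reveal two features together.

**Problem setting.** Put $\pi_d(x,z)=\Pr(R_d=1\mid X_d=x,Z=z)$ and
$$k_d(I\mid z)=\int_I\varphi_{\sigma_d}(x-f_d(z))\,\pi_d(x,z)\,dx .$$
The *single-entry laws* of a model are the sub-probability measures
$$\Pr(R_d=1,\ X_d\in I\mid u)=\int k_d(I\mid z)\,P(dz\mid u),\qquad d\le D,\ u\in\mathcal U. \tag{1}$$
They are functions of the observed-data law, and they ignore which features were seen together. We ask whether they determine the joint law of $X$ given $u$. Primes denote a second model on the same $\mathcal U$, whose latent dimension $H'$ may differ from $H$.

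**Challenges.** If $Q$ and $\lambda(\cdot)$ were known and $\lambda(\mathcal U)$ had nonempty interior, inverting the Laplace transform in (1) would give $k_d$. The difficulty is that the data describe a family of distributions without its natural coordinates. The iVAE proof finds these coordinates by inverting the decoder. A scalar feature averages over whole level sets of the latent space, so that step is unavailable.

## 3 Establishing identifiability from single entries

### 3.1 Sufficient conditions

**Assumption A1 (prior).** The support $\mathcal Z$ is connected and lies in no hyperplane. The set $\lambda(\mathcal U)$ has nonempty interior. The prior is either of *bounded type*, meaning that $\mathcal Z$ is compact, or of *Gaussian type*, meaning that $c|\lambda|^2\le A(\lambda)\le C|\lambda|^2$ for some $c,C>0$ and all large $|\lambda|$.

Call $z^*\in\mathcal Z$ a *peak* of $f_d$ if $f_d$ is continuous at $z^*$ and $\sup_{|z-z^*|\ge\delta}f_d(z)<f_d(z^*)$ for every $\delta>0$. For a continuous feature on a compact support, a peak is just a unique maximizer.

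**Assumption A2 (peaks).** Some $H+1$ features have peaks $z_0,\dots,z_H$ that are affinely independent.

**Assumption A3 (tempered mechanism).** For every $d$ there is a measurable function $a_d:\mathbb R\to(0,1]$ such that $\pi_d(x,z)\le a_d(x)$ for all $x,z$, and for every compact $K\subset\mathcal Z$,
$$\sup_{z\in K}\ \log\frac{a_d(x)}{\pi_d(x,z)}=o(x)\qquad\text{as }x\to+\infty .$$
We say that the mechanism has *overlap* if this holds with every $a_d\equiv1$. It has *two-sided overlap* if it also holds with $a_d\equiv1$ as $x\to-\infty$.

In words, A1 asks for a rich auxiliary variable, and A2 replaces injectivity by a condition at $H+1$ points. A3 allows self-masking of any strength through $a_d$. It limits only the interaction between the latent state and very large values.

**Theorem 1 (Identification from single entries).** *Let two models as in D1 have the same single-entry laws. Assume that both satisfy A1, with priors of the same type, and that the first satisfies A2 and A3.*

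*(a) If the second also satisfies A2 and A3, then $H'=H$. There are an affine bijection $\alpha$, carrying $P(\cdot\mid u)$ to $P'(\cdot\mid u)$ for every $u$, and constants $c_d$ such that, for $Q$-almost every $z$,*
$$k'_d(\cdot\mid\alpha z)=k_d(\cdot\mid z),\qquad \frac{f'_d(\alpha z)}{\sigma_d'^2}=\frac{f_d(z)}{\sigma_d^2}+c_d .$$
*In particular, if $\sigma'=\sigma$, the two laws of $X$ given $u$ differ by a translation that does not depend on $u$.*

*(b) If, in the situation of (a), both mechanisms have overlap, then $\sigma'=\sigma$ and $c=0$. The two laws of $X$ given $u$ coincide for every $u$.*

*(c) If the first mechanism has two-sided overlap and $\sigma'=\sigma$, then the two laws of $X$ given $u$ coincide for every $u$. This part needs no assumption on the decoder or the mechanism of the second model.*

The proof is in Appendix B. A very large observed value of a peaked feature places $Z$ near the peak, so the data reveal the prior density ratio at $H+1$ points. In the second model the same events need not localize anything, and the ratios become Laplace transforms of unknown measures. If these transforms had different complex zeros, analytic continuation around a zero would force a linear functional of $Z$ to be lattice-valued. A1 excludes this, and it follows that $\lambda$ is an affine function of $\lambda'$.

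**Remark 1 (other priors).** Suppose that the $H+1$ features in A2 have peaks in both models. Then (a) and (b) hold without the requirement that the priors be of bounded or Gaussian type (Appendix B). This covers Gaussian priors whose means and variances both vary with $u$, with $H$ read as the dimension of the sufficient statistic.

### 3.2 Relaxing the peak assumption (A2)

A ReLU feature on $\mathbb R^H$ need not have a maximum. Its corners can play the same role.

**Data setting D2.** This is D1 with the following restrictions.

- $Z\mid u\sim N(\lambda(u),I_H)$, and $\lambda(\mathcal U)$ has nonempty interior.
- $\pi_d(x,z)=\pi_d(z)$ for every $d$, as happens when the mask depends only on $Z$.
- $f_1$ is continuous and is affine on each cell of a finite polyhedral subdivision of $\mathbb R^H$.
- $\pi_1$ is smooth, and all its derivatives have at most polynomial growth.

Call $z^*$ a *simple corner* of $f_1$ if two conditions hold. First, in some affine coordinates $y$ centred at $z^*$,
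$$f_1=f_1(z^*)+\sum_{i=1}^H\big(\beta_i^+\max(y_i,0)+\beta_i^-\min(y_i,0)\big)\quad\text{near }z^*, \tag{2}$$
with $\beta_i^+$ and $\beta_i^-$ nonzero and distinct for every $i$. Second, no face of the subdivision other than $\{z^*\}$ has $f_1\equiv f_1(z^*)$. Faces of all dimensions count, including the cells.

**Theorem 2 (One scalar feature identifies the latent space).** *Let two models as in D2 have the same single-entry laws and the same noise levels. Assume that, in the first model, every $\pi_d$ is positive and $f_1$ has $H+1$ affinely independent simple corners. Then the two laws of $X$ given $u$ coincide for every $u$.*

*Moreover, there are $B\in\mathbb R^{H\times H'}$ with $BB^\top=I_H$ and $b\in\mathbb R^H$ such that $\lambda(u)=B\lambda'(u)+b$ for all $u$, and $f'_d(z')=f_d(Bz'+b)$ for all $d$ and almost every $z'$.*

The proof is in Appendix C. The second model is therefore the first one after a rigid motion, possibly with unused latent coordinates added. The theorem includes the case $D=1$.

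### 3.3 Limits of the assumptions

**Proposition 1.** *In each case below there are two models with the same observed-data law and the same noise levels, but different laws of $X$ given $u$.*

*(i) For $H\ge2$: both satisfy A1, have two-sided overlap, and have $H$ affinely independent peaks.*

*(ii) For $H\ge3$: both have two-sided overlap and satisfy A1 and A2, except that their natural parameters range over $H+1$ affinely independent points only.*

*(iii) For $H\ge1$: both satisfy A1–A3, and $f'_d=f_d+\sigma_d$ for every $d$.*

The proof is in Appendix D. It also gives a version of (iii) with conditionally independent indicators and every pattern of positive probability. That version satisfies the hypotheses of [2, Proposition 1] and contradicts its conclusion.

## 4 Consequences for practical models

**Decoders.** Both geometric conditions are typical for simple architectures (Appendix E).

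**Proposition 2.** *(i) Let $f_1(z)=v_0+\sum_{i=1}^Lv_i\max(w_i\cdot z+b_i,0)$ with $L\ge H+3$. For Lebesgue-almost all weights, $f_1$ has $H+1$ affinely independent simple corners.*

*(ii) Let $\mathcal Z$ be compact and lie in no hyperplane. Let $g$ be any continuous network whose outputs include the coordinates of $z$. Let $f_d=w_d\cdot g+b_d$, with independent standard normal vectors $w_d$. Then A2 holds with probability at least $1-(H+1)e^{-cD}$, where $c>0$ depends only on $g$ and $\mathcal Z$.*

**Mechanisms.** Suppose that $f$ is continuous.

- If $\Pr(R_d=1\mid X,Z)$ is bounded below, there is two-sided overlap. A mask network with a tanh hidden layer is an example.
- If $\mathcal Z$ is compact and $\log\Pr(R_d=1\mid X,Z)$ is Lipschitz, then $\pi_d(x,z)/\pi_d(x,\tilde z)$ is bounded, so A3 holds. This covers sigmoid and softmax outputs of linear or ReLU networks of $(X,Z)$.
- If each record reveals only its largest feature, then $\pi_d(x,z)\to1$ as $x\to+\infty$, uniformly on compact sets. There is overlap, so Theorem 1(b) applies to this Roy model under A1 and A2.

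**Learning and imputation.** In a correctly specified class, a model that maximizes the expected observed-data log-likelihood at every $u$ reproduces (1). Under Theorem 1(b), Theorem 1(c) or Theorem 2, it therefore has the correct joint law. All its conditionals $p(X_e\mid X_d,u)$ are then correct, including those between features that never appear in the same record.

## 5 Related works

**Deep models under MNAR.** The not-MIWAE model [4] fits a joint model of data and mask without an identification guarantee. The closest work is [2], from which we take the model and the question of avoiding complete cases. Our auxiliary variable must be richer than theirs. In exchange we need neither injective blocks nor jointly observed features. Xie, Xue and Wang [5] obtain nonparametric identification under conditional no self-censoring, with complete cases of positive probability. Shadow-variable methods [6] and the self-censoring model [7] also rely on complete cases. Proposition 1(iii) is the normal–logistic example of Miao, Ding and Geng [8], applied conditionally on $Z$.

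**Identifiable latent variable models.** The iVAE theorem [3] assumes an injective decoder. Kivva et al. [9] weaken this, for piecewise affine decoders, to injectivity over an open part of the image. Their condition still requires at least $H$ jointly observed coordinates. Our use of a few distinguished points is in the spirit of anchor words [10] and anchor features [11].

**Few entries per record.** Without an auxiliary variable, identifying a generic $H$-dimensional subspace from its coordinate projections takes $H+1$ coordinates per projection [12]. The tensor method of [13] extends this approach to varieties. Two entries per row can recover the row space of a low-rank matrix [14]. With a single entry, Heckman and Honoré [15] identify the Roy model when covariates shift each outcome through its own separable index with large support. Carneiro, Hansen and Heckman [16] use a linear factor structure with additional measurements. Here the covariates act through an unknown map on a shared latent variable, the outcomes are unknown nonlinear functions of it, and an arbitrarily small open set of parameters suffices.

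**Techniques.** Using large outcomes to neutralize selection is an idea of D'Haultfœuille and Maurel [17]. Applying Hadamard's theorem to Laplace transforms goes back to Cramér [18]. The expansion in Appendix C is the standard Stokes recursion for exponential integrals over polyhedra [19].

## 6 Conclusion

Under the conditions above, an auxiliary variable that moves the latent prior over an open set can substitute for every joint observation of the features. The results concern identification only. The proofs use extreme values, high frequencies and analytic continuation, and we claim no convergence rate. We do not treat discrete features, or ReLU decoders without peaks when the mask depends on the decoder noise.

## Appendix A. Two general lemmas

**Lemma 1 (Rigidity).** *Let $Q$ have an everywhere finite Laplace transform $M$ and a connected support that lies in no hyperplane. Let $z_0,\dots,z_H$ be affinely independent. Let $g_0,\dots,g_H,m$ be entire functions of one variable, all equal to $1$ at $0$, with each $g_j$ of finite order. Suppose that $\eta$ is a $\mathbb C^H$-valued function, holomorphic near $0$, with $\eta(0)=0$ and*
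$$g_j\,M(\eta)=m\,e^{\eta\cdot z_j}\quad\text{near }0,\qquad j=0,\dots,H. \tag{3}$$
*Then $\eta$ is a polynomial.*

*Proof.* Near $0$ we have $\eta\cdot(z_j-z_0)=\log(g_j/g_0)$. Hence $\eta$ continues analytically along every path that avoids the zeros of the $g_j$. Since $M$ is entire, (3) persists along the path.

Suppose that the orders $n_j$ of the quotients $g_j/g_0$ at some point $\zeta_0$ are not all zero. Define $\kappa\in\mathbb R^H\setminus\{0\}$ by $\kappa\cdot(z_j-z_0)=n_j$. Continue $\eta$ along a loop based at $0$ that winds once around $\zeta_0$ and around no other zero. It returns as $\eta+2\pi i\kappa$. Evaluating (3) at $0$ with $j=0$ gives
$$\int e^{2\pi i\,\kappa\cdot(z-z_0)}\,Q(dz)=1 .$$
So $\kappa\cdot(z-z_0)$ is an integer on the support of $Q$. By connectedness it is constant there, which is excluded.

Thus all the $g_j$ have the same zeros, with multiplicity. By Hadamard's factorization theorem, each $g_j/g_0$ is the exponential of a polynomial. ∎

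**Normalization.** Choose $u_0$ with $\lambda'(u_0)$ interior to $\lambda'(\mathcal U)$. Replace $Q$ by $P(\cdot\mid u_0)$ and $\lambda$ by $\lambda-\lambda(u_0)$, and do the same in the second model. This changes neither the models nor the assumptions. In D2 we also translate the latent variables, so that $Q$ and $Q'$ remain standard normal. From now on $\lambda(u_0)=0$, $\lambda'(u_0)=0$, and $\lambda'(\mathcal U)$ contains a ball around $0$.

**Lemma 2 (Coupling).** *Suppose that $\lambda(u)=B\lambda'(u)$ for all $u$. Suppose also that a random vector $V$ satisfies $\mathbb Ee^{\lambda'\cdot V}=M'(\lambda')/M(B\lambda')$ near $0$. Let $Z\sim Q$ be independent of $V$, and put $Z'=B^\top Z+V$.*

*(i) $Z'\sim Q'$. After reweighting by the positive density $e^{\lambda'(u)\cdot Z'}/M'(\lambda'(u))$, the vectors $Z$ and $V$ remain independent, $Z\sim P(\cdot\mid u)$, and $Z'\sim P'(\cdot\mid u)$.*

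*(ii) If bounded functions $k,k'$ satisfy $\int k\,dP(\cdot\mid u)=\int k'\,dP'(\cdot\mid u)$ for all $u$, then $k'(Z')=\mathbb E[k(Z)\mid Z']$ almost surely.*

*Proof.* The Laplace transform of $Z'$ equals $M'$ near $0$. The weight is proportional to $e^{\lambda(u)\cdot Z}e^{\lambda'(u)\cdot V}$. This proves (i).

By (i), $\mathbb E[k(Z)e^{\lambda'\cdot Z'}]=\mathbb E[k'(Z')e^{\lambda'\cdot Z'}]$ for $\lambda'$ near $0$. Uniqueness of Laplace transforms gives (ii). ∎

By (i), if $f(Z)=f'(Z')$ almost surely in this coupling and $\sigma'=\sigma$, then the laws of $X$ given $u$ agree for every $u$.

## Appendix B. Proof of Theorem 1

Let $I_n=[n,n+1]$ and $w_{d,n}=\int_{I_n}\varphi_{\sigma_d}a_d\,dx>0$.

**Lemma 3 (Tails).** *Under A3,*
$$\frac{nf_d(z)}{\sigma_d^2}-o(n)\ \le\ \log\frac{k_d(I_n\mid z)}{w_{d,n}}\ \le\ \frac{nf_d(z)}{\sigma_d^2}+\frac1{2\sigma_d^2}. \tag{4}$$
*The lower bound is uniform on compact sets on which $f_d$ is bounded. The upper bound holds for all $z$, and with $a_d\equiv1$ it holds for every mechanism.*

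*If $f_d$ has a peak $z^*$, the probability measures $\mu_n\propto k_d(I_n\mid z)\,Q(dz)$ satisfy $\int e^{\lambda\cdot z}d\mu_n\to e^{\lambda\cdot z^*}$ whenever $M(\lambda)<\infty$. If $M$ is finite everywhere, the convergence is locally uniform on $\mathbb C^H$.*

*Proof.* Write $x=n+t$ with $t\in[0,1]$. Then
$$\varphi_\sigma(x-f)=\varphi_\sigma(x)\exp\big((nf+tf-f^2/2)/\sigma^2\big),\qquad -|f|-f^2/2\le tf-f^2/2\le 1/2 .$$
Together with A3, this gives (4).

Fix $\delta>0$. There is $\gamma>0$ with $f_d\le f_d(z^*)-3\gamma$ outside the $\delta$-ball around $z^*$. On a smaller closed ball, which has positive $Q$-mass, $f_d\ge f_d(z^*)-\gamma$. By (4), $d\mu_n/dQ\le e^{-n\gamma/\sigma_d^2}$ outside the $\delta$-ball for large $n$. Letting $n\to\infty$ and then $\delta\to0$ proves both convergence claims. ∎

**Step 1: matched parameters.** For $\lambda\in\mathbb R^H$, put
$$F_\lambda(d,I)=M(\lambda)^{-1}\int k_d(I\mid z)e^{\lambda\cdot z}\,Q(dz).$$
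This is real analytic in $\lambda$. Define $F'$ in the same way, and call $(\lambda,\lambda')$ *matched* if $F_\lambda=F'_{\lambda'}$. Every pair $(\lambda(u),\lambda'(u))$ is matched, including $(0,0)$.

Let $d_j$ be the feature with peak $z_j$. For large $n$, define probability measures
$$\mu_{j,n}\propto k_{d_j}(I_n\mid\cdot)\,Q,\qquad \mu'_{j,n}\propto k'_{d_j}(I_n\mid\cdot)\,Q',$$
with Laplace transforms $m_{j,n}$ and $m'_{j,n}$. The two normalizing constants are positive and equal, because $(0,0)$ is matched. Every matched pair therefore satisfies $m_{j,n}(\lambda)/M(\lambda)=m'_{j,n}(\lambda')/M'(\lambda')$. By Lemma 3,
$$m'_{j,n}(\lambda')\longrightarrow e^{\lambda\cdot z_j}M'(\lambda')/M(\lambda). \tag{5}$$
Ratios of these limits determine the numbers $\lambda\cdot(z_j-z_0)$. So each $\lambda'$ has at most one partner, which we denote by $\Phi(\lambda')$.

**Step 2: linear growth.** Apply (5) at the points $\pm\delta e_i$, for small $\delta$. By Jensen's inequality, the means of the $\mu'_{j,n}$ are bounded. A second use of Jensen's inequality gives $\log m'_{j,n}(\lambda')\ge-C|\lambda'|$ for all $\lambda'$.

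Take logarithms in (5) and average over $j$. With $\bar z$ the barycentre of the peaks, every matched pair satisfies
$$A(\lambda)-\lambda\cdot\bar z\le A'(\lambda')+C|\lambda'| .$$
For Gaussian type, both sides grow quadratically. For bounded type, the right side is $O(|\lambda'|)$ and the left side is at least $c|\lambda|-C$. The last bound holds because $Q$ charges every ball around each $z_j$, and $\bar z$ is interior to their simplex. In both cases,
$$|\Phi(\lambda')|\le C(1+|\lambda'|). \tag{6}$$

**Step 3: every $\lambda'$ has a partner.** By (6) and continuity, the domain of $\Phi$ is closed. It contains a ball around $0$. Suppose that it contains the closed ball of radius $\rho>0$. Put
$$\Psi_n=\big(\log(m_{j,n}/m_{0,n})\big)_{j=1}^H,\qquad \Psi'_n=\big(\log(m'_{j,n}/m'_{0,n})\big)_{j=1}^H .$$
These maps are real analytic everywhere, and $\Psi_n\circ\Phi=\Psi'_n$ on the domain of $\Phi$.

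By Lemma 3, $\Psi_n$ converges in $C^1$ on compact sets to an invertible linear map. Fix $n$ so large that $\Psi_n$ is an analytic diffeomorphism from the open ball of radius $C(1+\rho)+1$ onto an open set. Then $\tilde\Phi=\Psi_n^{-1}\circ\Psi'_n$ is defined and analytic on an open ball of radius greater than $\rho$. It equals $\Phi$ on the ball of radius $\rho$.

The analytic identities $F_{\tilde\Phi(\lambda')}(d,I)=F'_{\lambda'}(d,I)$ extend to the larger ball. Hence the domain contains no largest closed ball around $0$. So $\Phi$ is defined and analytic on all of $\mathbb R^{H'}$.

**Step 4: $\Phi$ is linear.** Now (5) holds at every real $\lambda'$. By the continuity theorem for moment generating functions,
$$G_j(\lambda')=e^{\Phi(\lambda')\cdot z_j}M'(\lambda')/M(\Phi(\lambda'))$$
is the Laplace transform of a probability measure $\nu_j$. It extends to an entire function. By (6), A1 and the Jensen bound $A(\lambda)\ge-C|\lambda|$,
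$$|G_j(\lambda')|\le G_j(\operatorname{Re}\lambda')\le e^{C(1+|\lambda'|^2)} .$$
Fix a real vector $b$. Apply Lemma 1 with $g_j(\zeta)=G_j(\zeta b)$, $m(\zeta)=M'(\zeta b)$ and $\eta(\zeta)=\Phi(\zeta b)$. It shows that $\Phi(\zeta b)$ is a polynomial in $\zeta$ near $0$, and hence for all real $\zeta$. By (6) its degree is at most one. Therefore $\Phi(b)=Bb$, where $B=D\Phi(0)$.

Let $V+B^\top z_0$ have law $\nu_0$. Lemma 2 now applies. In its coupling, for every $d$ and $I$,
$$k'_d(I\mid Z')=\mathbb E[k_d(I\mid Z)\mid Z']\quad\text{almost surely}. \tag{7}$$
So far we have used only A1 for the second model.

**Proof of (a).** Exchange the two models in Steps 1–4. This gives a matrix $B'$ that maps differences of values of $\lambda$ to the corresponding differences of $\lambda'$. Both ranges have interior points, so $B'=B^{-1}$ and $H'=H$.

For every $u$, the two couplings give
$$\operatorname{Cov}(Z'\mid u)\succeq B^\top\operatorname{Cov}(Z\mid u)B,\qquad \operatorname{Cov}(Z\mid u)\succeq B^{-\top}\operatorname{Cov}(Z'\mid u)B^{-1}.$$
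Both are therefore equalities. Taking $u=u_0$ shows that $V$ is a constant $v$.

Put $\alpha z=B^\top z+v$. Applying (7) to rational intervals gives $k'_d(\cdot\mid\alpha z)=k_d(\cdot\mid z)$ for almost every $z$. For each such $z$, (4) in the two models gives
$$\frac{f'_d(\alpha z)}{\sigma_d'^2}-\frac{f_d(z)}{\sigma_d^2}=\lim_{n\to\infty}\frac1n\log\frac{w_{d,n}}{w'_{d,n}} . \tag{8}$$
The right side does not depend on $z$.

**Proof of (b).** With $a_d\equiv1$, we have $\log w_{d,n}=-n^2/(2\sigma_d^2)+O(\log n)$. The limit in (8) is finite, so $\sigma'_d=\sigma_d$. The limit is then zero.

**Proof of (c).** Take $a_d\equiv1$ in both models. Fix $z'$ at which (7) holds for all $I_n$, $n\in\mathbb Z$.

Suppose that $f_d(Z)>f'_d(z')$ with positive probability given $Z'=z'$. Then there is a compact set of positive conditional probability on which $f_d$ is bounded and at least $f'_d(z')+\gamma$, for some $\gamma>0$. As $n\to\infty$, the lower bound in (4) for the right side of (7) exceeds the upper bound for its left side. This is a contradiction, so $f_d(Z)\le f'_d(Z')$ almost surely.

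The same argument in the lower tail gives the reverse inequality. Hence $f(Z)=f'(Z')$ almost surely. ∎

**Proof of Remark 1.** Let $z'_j$ be the peaks of the same features in the second model. Lemma 3, applied in both models, gives
$$\lambda(u)\cdot z_j-A(\lambda(u))=\lambda'(u)\cdot z'_j-A'(\lambda'(u))\qquad\text{for all }u,j.$$
Subtracting the equation for $j=0$ gives $\lambda(u)=B\lambda'(u)$ for a matrix $B$. The equation for $j=0$ then shows that Lemma 2 applies with the constant $V=z'_0-B^\top z_0$.

The matrix $B$ is onto because $\lambda(\mathcal U)$ has interior points. Its transpose is onto because $Q'$ lies in no hyperplane. The rest of the proofs of (a) and (b) is unchanged. ∎

## Appendix C. Proof of Theorem 2

**Lemma 4 (Corner expansion).** *Let $f$ be continuous and affine on each cell of a finite polyhedral subdivision. Let $T$ be the finite set of its values on the faces where it is constant. There are tempered distributions $\tau_{t,r}$, supported on the faces where $f\equiv t$, such that for every Schwartz function $\psi$ and every $N$,*
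$$\int e^{isf}\psi\,dz=\sum_{t\in T}\sum_{r=0}^Ne^{ist}s^{-r}\tau_{t,r}(\psi)+O(s^{-N-1})\qquad(s\to+\infty).$$
*The integral, as a function of $s$, determines the coefficients. If $z^*\in\mathbb R^H$ is a simple corner, then $\tau_{f(z^*),H}(\psi)=c\,\psi(z^*)$ for a constant $c\ne0$.*

*Proof.* Let $S$ be a face on which $f$ is not constant. Choose a vector $w$ parallel to $S$ with $\partial_wf=1$ on $S$. The divergence theorem gives
$$\int_Se^{isf}\psi=\frac1{is}\Big(\sum_{S'}(w\cdot n_{S'})\int_{S'}e^{isf}\psi-\int_Se^{isf}\,\partial_w\psi\Big),$$
where $S'$ runs over the facets of $S$, with outer unit normals $n_{S'}$. Start from the cells and apply this identity $N+1$ times, stopping at any face where $f$ is constant. The stopped terms have the stated form, and the others are $O(s^{-N-1})$.

A finite sum $\sum_tc_te^{ist}$ tends to zero only if all $c_t$ vanish. Induction on $r$ then shows that the coefficients are unique.

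At a simple corner, each $\tau_{f(z^*),r}$ is supported at $z^*$. We may therefore assume that $\psi$ is supported where (2) holds. On each orthant, integrate by parts once in each coordinate $y_l$. Apart from the boundary term at the origin, every resulting term is $s^{-H}$ times an oscillatory integral of size $O(1/s)$. Summing over the orthants gives
$$\int e^{isf}\psi\,dy=e^{isf(z^*)}\Big(\frac is\Big)^H\prod_{l=1}^H\Big(\frac1{\beta_l^+}-\frac1{\beta_l^-}\Big)\psi(z^*)+O(s^{-H-1}).$$
The product is nonzero, and $dz$ is a constant multiple of $dy$. ∎

**Step 1: reading the corners.** Divide the characteristic functions of the single-entry laws by that of the common noise. This shows that the noise-free kernels
$$\pi_d(z)\mathbf 1\{f_d(z)\in I\},\qquad \pi'_d(z')\mathbf 1\{f'_d(z')\in I\} \tag{9}$$
have equal integrals under $P(\cdot\mid u)$ and $P'(\cdot\mid u)$. In particular, for all $s$ and $u$,
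$$\int e^{isf_1(z)}\pi_1(z)\varphi(z-\lambda(u))\,dz=\int e^{isf'_1(z')}\pi'_1(z')\varphi(z'-\lambda'(u))\,dz' .$$
Let $z_0,\dots,z_H$ be the simple corners. Compare the coefficients of $e^{isf_1(z_j)}s^{-H}$ using Lemma 4, and divide by their common nonzero value at $u_0$. This gives
$$e^{\lambda(u)\cdot z_j-|\lambda(u)|^2/2}=G_j(\lambda'(u))\,e^{-|\lambda'(u)|^2/2}\qquad\text{for all }u. \tag{10}$$
Here $G_j(\lambda')$ is the value of a fixed tempered distribution on the function $z'\mapsto\pi'_1(z')\varphi(z')e^{\lambda'\cdot z'}$. So $G_j$ is entire and $G_j(0)=1$. Estimating the Schwartz seminorms of this function gives, for some $C$ and $N$,
$$|G_j(\lambda')|\le C(1+|\lambda'|)^Ne^{|\operatorname{Re}\lambda'|^2/2}. \tag{11}$$

**Step 2: linearity.** Near $0$, define a holomorphic map $\Phi$ by $\Phi\cdot(z_j-z_0)=\log(G_j/G_0)$ and $\Phi(0)=0$. By (10), $\Phi(\lambda'(u))=\lambda(u)$ whenever $\lambda'(u)$ is near $0$. So $\Phi$ is real at real points, and near $0$,
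$$G_j(\lambda')=\exp\big(\tfrac12\lambda'\cdot\lambda'-\tfrac12\Phi\cdot\Phi+\Phi\cdot z_j\big). \tag{12}$$
By Lemma 1, $\Phi(\zeta b)$ is a polynomial in $\zeta$ for each real $b$, and its coefficients are real. If its degree were $q\ge2$, the exponent in (12) would have degree $2q>2$. This contradicts (11).

Hence $\Phi(\lambda')=B\lambda'$ with $B=D\Phi(0)$, and (12) holds everywhere. Ratios of (10) give $\lambda(u)=B\lambda'(u)$ for every $u$.

**Step 3: the joint law.** For real $b$, (12) gives $|G_0(ib)|=\exp\big(-\tfrac12b^\top(I-B^\top B)b\big)$. By (11), $I-B^\top B$ is positive semidefinite. Apply Lemma 2 to the kernels (9), with $V\sim N(0,I-B^\top B)$. Multiplying the resulting identity by $\mathbf 1\{f'_d(Z')\notin I\}$ and taking expectations gives
$$\mathbb E\big[\pi_d(Z)\,\mathbf 1\{f_d(Z)\in I,\ f'_d(Z')\notin I\}\big]=0$$
for every rational interval $I$. Since $\pi_d>0$, we obtain $f_d(Z)=f'_d(Z')$ almost surely for every $d$. Thus the joint laws agree.

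**Step 4: the latent space.** The Gaussian vector $Z-BZ'$ is independent of $Z'$ and has covariance $I-BB^\top$. Let $W$ be the range of this matrix. By continuity, $f_1(Bz'+w)=f'_1(z')$ for all $z'$ and all $w\in W$. The matrix $B$ is onto, because $\lambda(\mathcal U)$ has interior points. So $f_1$ is invariant under translations by $W$.

Write $w\in W$ in the coordinates of (2). Then $\sum_i\beta_i^{\pm}w_i=0$ for every choice of signs. Changing one sign gives $(\beta_i^+-\beta_i^-)w_i=0$, so $w=0$.

Hence $BB^\top=I$ and $Z=BZ'$ almost surely. Undoing the normalization supplies the offset $b$ in the statement. ∎

## Appendix D. Proof of Proposition 1

For (i) and (ii), let $Z\mid u\sim N(\lambda(u),I_H)$ and $f_d(z)=-|z-p_d|^2$. Reveal one feature, chosen uniformly and independently of everything else. The peaks are the points $p_d$. The observed law at $u$ depends only on the distances $|\lambda(u)-p_d|$. On the other hand, for $d\ne e$,
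$$\operatorname{Cov}(X_d,X_e\mid u)=2H+2\big(|\lambda(u)-p_d|^2+|\lambda(u)-p_e|^2-|p_d-p_e|^2\big).$$
It therefore suffices to change some $|p_d-p_e|$ while keeping all the distances $|\lambda(u)-p_d|$.

**(i)** Take $D=H$, let $p_d$ be the standard basis vectors, and let $\lambda(u)=u$ on a small ball around $0$. The map $\lambda\mapsto(|\lambda-p_d|^2)_d$ has derivative $-2I$ at $0$. Put $p'_d=(1+\delta)p_d$. For small $\delta>0$, the implicit function theorem gives a local diffeomorphism $\lambda'$ with $|\lambda'(u)-p'_d|=|u-p_d|$ for every $d$.

**(ii)** Take $H+1$ peaks and $H+1$ values of $\lambda$. These configurations form a space of dimension $2H(H+1)$, on which we must preserve $(H+1)^2$ squared distances. Choose a configuration at which the distance map has maximal rank and both tuples are affinely independent.

Its level set is locally a manifold of dimension at least $H^2-1$. For $H\ge3$ this exceeds $H(H+1)/2$, the dimension of the group of rigid motions. So the level set contains a nearby configuration that is not congruent to the original. Its peaks cannot be congruent to the original peaks, because a point is determined by its distances to $H+1$ affinely independent points.

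**(iii)** Take any bounded-type prior satisfying A1 and any continuous $f$ satisfying A2. Put $f'_d=f_d+\sigma_d$ and $t_d=(x_d-f_d(z))/\sigma_d$, and let $\ell$ be the logistic function. Choose $d$ uniformly. Reveal $X_d$ with probability $\ell(t_d-\frac12)$ in the first model and $\ell(\frac12-t_d)$ in the second. The identity
$$\varphi(t)\,\ell(t-\tfrac12)=\varphi(t-1)\,\ell(\tfrac12-t)$$
shows that the observed laws agree given $Z$. Since $f$ is bounded and $\log\ell$ is Lipschitz, both mechanisms satisfy A3.

The observed laws also agree if each feature is revealed independently by the same rules. Both mechanisms then have the product form of [2], and every pattern has positive probability everywhere. In the family of decoders $f+\theta$, each complete-data marginal identifies its own coordinates of $\theta$. Thus the hypotheses of [2, Proposition 1] hold, while $\theta=0$ and $\theta=\sigma$ both maximize the expected observed log-likelihood. ∎

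## Appendix E. Proof of Proposition 2

**(i)** Let $g$ be the vector of hidden units, and use the subdivision cut out by the hyperplanes $w_i\cdot z+b_i=0$. For almost all hidden weights, the following hold:

- any $H$ of the $w_i$ are linearly independent;
- no $H+1$ hyperplanes meet;
- $w_i\cdot z$ takes distinct values at distinct vertices off the $i$th hyperplane.

Call a vertex $z^*$ *live* if some unit $i$ is positive there. Use as coordinates the pre-activations $y_l$ of the $H$ units whose hyperplanes pass through $z^*$. Then (2) holds with $\beta_l^+-\beta_l^-=v_l$. Each $\beta_l^\pm$ is a linear form in $v$ with a nonzero coefficient on $v_i$. So the first condition for a simple corner holds for almost every $v$.

For almost every $v$, we have $f_1\equiv f_1(z^*)$ on a face only if $g\equiv g(z^*)$ there. Such a face lies off the $i$th hyperplane, and $w_i\cdot z$ is constant on it. Linear independence forces it to be a vertex, and the third property forces it to be $z^*$. Thus every live vertex is a simple corner.

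Each line cut out by $H-1$ hyperplanes carries $L-H+1\ge4$ vertices. The points of the line where no unit is positive form an interval, possibly empty. No vertex is interior to this interval, because a pre-activation changes sign at each vertex. Each line therefore carries at least two live vertices. The affine hull of the live vertices contains all these lines, so it is $\mathbb R^H$.

**(ii)** The support function of the compact set $g(\mathcal Z)$ is differentiable almost everywhere, and $g$ is injective. So almost surely every $f_d$ has a unique maximizer, which is a peak.

The convex hull of $\mathcal Z$ is the closed convex hull of its exposed points. Hence there are $H+1$ affinely independent points $p_j\in\mathcal Z$, each the unique maximizer of a linear function of $z$. These linear functions have the form $w\cdot g$.

By compactness, there are open sets $O_j$ of weights whose maximizers are so close to $p_j$ that any choice of one for each $j$ is affinely independent. Each $O_j$ has Gaussian measure at least some $c>0$. The probability that some $O_j$ contains no $w_d$ is at most $(H+1)e^{-cD}$. ∎
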